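\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\hphi}{\widehat{\phi}}
\newcommand{\id}{\mathrm{id}}

\title{Optimal transport map estimation using the minimal number of projection pursuit steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projection-based methods estimate an optimal transport map (OTM) on $\RR^d$ by composing one-dimensional monotone steps. The main theorem of Meng et al.\ on the projection pursuit Monge map (PPMM) asserts that $Cd$ steps give a consistent estimator, for an unspecified constant $C$. We determine the exact number of steps for every $d\ge3$. For the quadratic cost, $2d$ steps suffice to estimate the OTM consistently, for every source with a density and every target, assuming only finite second moments. With $2d-1$ steps, every estimator is inconsistent for an open dense set of targets. If convergence is required only at the sample points, the exact number is $d+2$. For approximating arbitrary maps it is $2d+1$. Our steps are built from a discrete pilot coupling. Some change of this kind is necessary: if every step matches a projection of the target, as in PPMM, then no number of steps depending only on $d$ gives consistency, however the directions are chosen.
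\end{abstract}

\section{Introduction}

Optimal transport maps are a standard tool in generative modelling, domain adaptation and color transfer. On the line, the OTM is nondecreasing and is stored as a look-up table. Projection-based methods use such tables in higher dimension: they choose a direction, move the data along it by a nondecreasing map, and repeat. The directions can be random \cite{pitie} or chosen from the data \cite{ppmm,sinf}. A basic question is how many steps are needed.

Meng, Ke, Zhang, Zhang, Zhong and Ma \cite{ppmm} introduced PPMM, which chooses directions by the sliced average variance estimator (SAVE). Their Theorem 3 asserts that, under linearity, tail and eigenvalue conditions, the estimated map and Wasserstein distance converge to the true ones as the sample size grows, once the number of steps is at least $Cd$.

Later convergence results concern the distribution of the transported data. Li, Moosm\"uller et al.\ \cite{li} prove convergence of a damped random scheme under conditions on its trajectory. Thurin, Boyer and Nadjahi \cite{thurin} obtain rates for Gaussian distributions. Cozzi and Santambrogio \cite{cozzi} prove convergence of the continuous-time flow to a standard Gaussian target, and show that the flow does not in general produce the OTM. Gaussianization flows are universal for distributions when their depth may grow \cite{gflow}. All these results let the number of steps, or the time, tend to infinity. Consistent and minimax estimators of the OTM itself are known \cite{hutter,manole,deb}, but they are not compositions of one-dimensional steps.

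\textbf{An illustrative example.} Place $N$ points at $(3i,0)$, $i=1,\dots,N$, and take arbitrary $b_1,\dots,b_N\in[0,1]$. Moving the $i$th point by $b_i(1,1)$ preserves the order of the projections on $(1,1)$. Thus a single monotone step can write arbitrary values into the second coordinate, provided that the points are spread out along the first. The difficulty is to create this spacing, and to remove it again, without wasting steps.

\textbf{Our contributions.} We first show that the theorem of \cite{ppmm} cannot hold with a constant that depends only on $d$, for any rule of choosing directions (Theorem~\ref{thm:ppmm}). We then keep the form of the steps, change their look-up tables, and find the exact number of steps for $d\ge3$.
\begin{center}
\begin{tabular}{lcl}
\toprule
Task & Necessary and sufficient & \\
\midrule
Estimating the OTM at the sample points & $d+2$ & Theorems~\ref{thm:upper}, \ref{thm:lower}\\
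Estimating the quadratic OTM at new points & $2d$ & Theorems~\ref{thm:upper}, \ref{thm:lower}\\
Approximating an arbitrary map & $2d+1$ & Theorem~\ref{thm:general}\\
\bottomrule
\end{tabular}
\end{center}
Consistency holds almost surely and needs none of the structural conditions of \cite{ppmm}. For regular Lipschitz maps and $d\ge5$, the $2d$-step estimator attains the minimax rate up to a logarithm. The lower bounds allow all directions and all nondecreasing tables, including discontinuous ones. These are results on the number of steps. Our estimator solves a discrete transport problem first, and we do not offer it as a faster solver.

The constructions use the idea of encoding the index of a grid cell in one real number. This goes back to Kolmogorov \cite{kolmogorov}. Versions of it appear in networks of fixed size \cite{maiorov}, networks of minimal width \cite{park}, and shallow coupling flows \cite{koehler}. Optimal neuron counts for scalar functions are studied in \cite{cheng}. Those models allow nonmonotone functions, free affine layers or multivariate layers. Residual networks with one neuron per layer are closer to our model, and their universality was proved with unbounded depth \cite{lin}. To our knowledge, the three numbers above are new.

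\section{Problem setup and methodology}

\textbf{Optimal transport map and Wasserstein distance.} Fix $p>1$. The OTM $\phi^*$ minimizes $\int\|x-\phi(x)\|^p\,dp_X$ among maps with $\phi_\#p_X=p_Y$, and the minimum is $W_p^p(p_X,p_Y)$. We observe i.i.d.\ samples $x_1,\dots,x_n$ from $p_X$ and $y_1,\dots,y_n$ from $p_Y$. Write
\[
\|f\|_n=\Big(\frac1n\sum_{i=1}^n\|f(x_i)\|^p\Big)^{1/p},\qquad \widehat W_p(\phi)=\|\phi-\id\|_n .
\]

\textbf{Projection pursuit steps.} A \emph{step} is a map
\begin{equation}\label{eq:step}
S(x)=x+\{g(\theta\cdot x)-\theta\cdot x\}\,\theta ,
\end{equation}
where the \emph{direction} $\theta$ is a unit vector and the \emph{table} $g:\RR\to\RR$ is nondecreasing. Thus $g$ is a one-dimensional OTM between the projected data before and after the step. Let $\cF_K$ be the set of compositions of $K$ steps. The identity is a step, so $\cF_K\subset\cF_{K+1}$. For $F\in\cF_K$, we write $F_k$ for the composition of its first $k$ steps.

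A step is \emph{target-matching} if its table sends the sorted projections of the current sample to the sorted values of $\theta\cdot y_1,\dots,\theta\cdot y_n$. All steps of PPMM and of the random projection method are target-matching.

\textbf{The estimator.} For $h>0$, divide $\RR^d$ into the cells $h(k+[0,1)^d)$, $k\in\mathbb Z^d$, and denote by $Q_c$ the cell with center $c$. For $h=0$, put $Q_c=\{c\}$.

\begin{algorithm}[ht]
\caption{Projection pursuit guided by a pilot coupling}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} the two samples and a mesh $h\ge0$
\State (a) Move every observation to the center of its cell. Let $\mu_n,\nu_n$ be the resulting empirical measures, and let $\cC$ be the support of $\mu_n$.
\State (b) Find an optimal coupling $\pi_n$ of $\mu_n$ and $\nu_n$. For $c\in\cC$, set $\bar y_c=\int y\,\pi_n(dy\mid c)$.
\State (c) Build the steps of Lemma~\ref{lem:build} for the values $\bar y_c$. Use part (i) if $h=0$, part (iii) if $h>0$ and $p=2$, and part (ii) otherwise.
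\State \textbf{Output:} the composition $\hphi$ of these steps
\end{algorithmic}
\end{algorithm}

The steps in (c) are explicit. In the quadratic case with $h>0$, the first $d-1$ steps spread out the columns of the grid. The next $d$ steps write the values $\bar y_c$, and at the same time replace the spacing by column with a spacing by the rank of the last coordinate of $\bar y_c$. One final step removes that spacing.

\textbf{Computational cost.} Suppose that each sample occupies at most $N\le n$ cells. Then (b) is a transport problem of size at most $N\times N$, and each table has at most $N$ entries. Evaluating $\hphi$ at a point costs $O(d^2+d\log N)$ operations. If the occupied cells lie in $[-R,R]^d$ with $R\ge1$, all intermediate positions have norm $O(dRN^5)$. The steps can therefore be badly conditioned, but the magnitudes are polynomial in $N$.

\section{Theoretical results}

\textbf{Limitation of target-matching steps.} Our first result explains why the tables must be changed.

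\begin{theorem}\label{thm:ppmm}
Let $p=2$, $d\ge2$, $K\ge1$ and $\varepsilon>0$. There are distinct $p_X,p_Y$ with bounded densities and bounded supports such that, almost surely,
\[
\limsup_{n\to\infty}\ \sup_F\ \widehat W_2(F)\le\varepsilon\,W_2(p_X,p_Y).
\]
The supremum is over all compositions $F$ of at most $K$ target-matching steps.
\end{theorem}

The pair can be chosen to satisfy Assumptions 1 and 2 of \cite{ppmm}, with the sample label as the response; see Appendix~\ref{app:ppmm}.

\textbf{Consistency with a fixed number of steps.} Consistency needs only the first assumption below, under which $\phi^*$ exists and is unique. The second is used for the rate.

\begin{assumption}\label{ass:1}
The source $p_X$ has a density, and $p_X,p_Y$ have finite $p$th moments.
\end{assumption}

\begin{assumption}\label{ass:2}
We have $p=2$ and $d\ge5$. The source is supported on $[0,1]^d$, where its density is bounded away from zero. Moreover $\phi^*=\nabla\Psi$, with $\lambda I\preceq\nabla^2\Psi\preceq\lambda^{-1}I$ on $\RR^d$ for some $\lambda>0$.
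\end{assumption}

\begin{theorem}\label{thm:upper}
Let $d\ge3$, suppose that Assumption~\ref{ass:1} holds, and let $\hphi$ be the output of Algorithm~\ref{alg}.
\begin{itemize}
\item[(a)] If $h=0$, then $\hphi\in\cF_{d+2}$ and, almost surely,
\begin{equation}\label{eq:in}
\|\hphi-\phi^*\|_n\to0\qquad\text{and}\qquad\widehat W_p(\hphi)\to W_p(p_X,p_Y).
\end{equation}
\item[(b)] Let $h=h_n>0$ satisfy $h_n\to0$ and $nh_n^d\to\infty$. Then $\hphi\in\cF_{2d}$ if $p=2$, and $\hphi\in\cF_{2d+1}$ otherwise. Almost surely, \eqref{eq:in} holds and
\begin{equation}\label{eq:out}
p_X\{x:\|\hphi(x)-\phi^*(x)\|>\varepsilon\}\to0\qquad\text{for every }\varepsilon>0.
\end{equation}
\item[(c)] Suppose that Assumption~\ref{ass:2} holds, $1/h_n$ is an integer, and $h_n\asymp(\log^2n/n)^{1/d}$. Then
\[
\|\hphi-\phi^*\|_{L^2(p_X)}^2=O_P\big((\log^2n/n)^{2/d}\big).
\]
\end{itemize}
\end{theorem}

For unrestricted estimators of Lipschitz OTMs, the minimax rate is $n^{-2/d}$ up to logarithms \cite{hutter,manole}. The restriction to $2d$ steps therefore costs at most a logarithmic factor.

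\textbf{Optimality of the number of steps.} Neither $d+2$ nor $2d$ can be lowered.

\begin{theorem}\label{thm:lower}
Let $d\ge3$. In (a) and (b), let $p>1$ and let $p_X$ be uniform on the unit ball.
\begin{itemize}
\item[(a)] The map $\phi^*(x)=x+x/\|x\|$ is an OTM, and almost surely
\[
\liminf_{n\to\infty}\ \inf_{F\in\cF_{d+1}}\|F-\phi^*\|_n>0 .
\]
\item[(b)] The map $\phi^*(x)=(1+\|x\|^2)x$ is an OTM, and it is not a limit in $p_X$-probability of maps in $\cF_{2d-1}$.
\item[(c)] Let $p=2$, and let $p_X$ have a finite sixth moment and a density that is positive on some ball. The targets $p_Y$ whose OTM is not a limit in $p_X$-probability of maps in $\cF_{2d-1}$ form an open dense set for the metric $W_2$.
\end{itemize}
\end{theorem}

Parts (b) and (c) do not involve sampling. They apply even when both distributions are known.

\section{Extensions}

The same methods give the exact number of steps for arbitrary maps. The monotonicity of quadratic OTMs turns out to save exactly one step.

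\begin{theorem}\label{thm:general}
Let $d\ge3$, $Q=[-1,1]^d$ and $1\le q<\infty$.
\begin{itemize}
\item[(a)] The class $\cF_{2d+1}$ is dense in $L^q(Q;\RR^d)$. The closure of $\cF_{2d}$ contains every element of this space that is the gradient of a convex function.
\item[(b)] Some bounded measurable map on $Q$ is not a limit in measure of maps in $\cF_{2d}$.
\end{itemize}
\end{theorem}

Suppose that $p_X$ is supported on $Q$ and has a bounded density. By (a), any estimator in $L^2(Q;\RR^d)$ that is the gradient of a convex function can be replaced by one in $\cF_{2d}$, with an arbitrarily small change in $L^2(p_X)$. Faster rates for such estimators under additional smoothness thus carry over.

Two cases remain open. For $p\ne2$, the number of steps needed for \eqref{eq:out} is either $2d$ or $2d+1$. For $d=2$, each of our constructions works with one additional step, and we do not know whether that step is needed.

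\appendix
\section{Appendix}

We use the following standard results.
\begin{itemize}
\item[(F1)] Under Assumption~\ref{ass:1}, the optimal coupling is unique and is induced by a map \cite{gangbo}. For $p=2$, any two points $(x,y),(x',y')$ in the support of an optimal coupling satisfy $(x-x')\cdot(y-y')\ge0$. Also for $p=2$, a square-integrable gradient of a convex function is the OTM to its image measure, and the OTM to a finitely supported target is the gradient of a maximum of finitely many affine functions \cite{villani}.
\item[(F2)] Under Assumption~\ref{ass:1}, if $\mu_n\to p_X$ and $\nu_n\to p_Y$ in $W_p$, then optimal couplings of $\mu_n,\nu_n$ converge to $(\id,\phi^*)_\#p_X$ in $W_p$. If $\mu_n=p_X$, the optimal maps converge in $p_X$-probability \cite[Theorems 5.20 and 6.9, Corollary 5.23]{villani}.
\item[(F3)] Empirical measures of a law with finite $p$th moment converge to it in $W_p$ almost surely. For bounded support and $d\ge5$, the expected squared $W_2$ distance is $O(n^{-2/d})$ \cite{fournier}.
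\item[(F4)] If $h_n\to0$ and $nh_n^d\to\infty$, the histogram estimator of any density converges in $L^1$ almost surely \cite[Chapter 3]{devroye}.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:ppmm}}\label{app:ppmm}

The proof uses the known fact that $W_2$ is not bounded by a constant times its max-sliced version \cite{hopper,zighem}. We include a direct example with bounded densities.

Let $D$ be the supremum over unit vectors $\theta$ of the $W_2$ distance between the projections of $p_X$ and $p_Y$ on $\theta$. Let $D_n$ be the same quantity for the two samples. By (F3), $D_n\to D$ almost surely. A target-matching step moves the sample by the $W_2$ distance between the two projected samples. The triangle inequality gives
\[
\|F_{k+1}-F_k\|_n\le D_n+\|F_k-\id\|_n ,
\]
and hence $\widehat W_2(F)\le(2^K-1)D_n$. It suffices to make $D/W_2(p_X,p_Y)$ arbitrarily small.

Let $U$ be uniform on the unit sphere, and let $R$ be uniform on $[1,2]$ and independent of $U$. For an integer $m\ge1$, put
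\[
s_m(r)=\frac{\sin(2\pi mr)}{4\pi m},\qquad X=RU,\qquad Y=(R+s_m(R))U .
\]
The map $r\mapsto r+s_m(r)$ is a bijection of $[1,2]$ with derivative in $[1/2,3/2]$. Both laws therefore have bounded densities. Comparing the laws of $\|X\|$ and $\|Y\|$ gives $W_2(p_X,p_Y)\ge1/(4\sqrt2\pi m)$.

By rotation invariance, it is enough to project on the first coordinate. Let $q$ be the density of $U_1$. For a $1$-Lipschitz function $f$, put $G(r)=Ef(rU_1)$. Then
\[
G'(r)=\int f'(t)\,t\,r^{-2}q(t/r)\,dt .
\]
Dilation is continuous in $L^1$, so $G'$ has a modulus of continuity $\omega$ on $[1,2]$ that does not depend on $f$. As $s_m$ has mean zero on each period,
\[
Ef(Y_1)-Ef(X_1)=\int_1^2G'(r)s_m(r)\,dr+O\big(\omega(1/m)/m\big)=O\big(\omega(1/m)/m\big).
\]
The projected laws thus satisfy $W_1=o(1/m)$. They also satisfy $W_\infty\le1/(4\pi m)$. On the line, the quantile coupling is optimal for all exponents, so $W_2^2\le W_1W_\infty$. Hence $D=o(1/m)$, which proves the theorem. \qed

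To meet the assumptions of \cite{ppmm}, draw the two samples independently and replace $Y$ by $AY$, with $A$ diagonal and close to the identity. The ratio $D/W_2$ is continuous in $A$. The original laws are centered and have scalar covariances, so we can choose $A$ such that the difference of the covariances is definite and the SAVE matrix has distinct positive eigenvalues. The original density ratio is radial and nonconstant. Its gradients span $\RR^d$, and this persists for $A$ near the identity. The central subspace is then $\RR^d$, so the linearity and constant variance conditions are vacuous. The tail condition holds because the coordinates are bounded and have positive density near zero.

\subsection{Proof of Theorem~\ref{thm:upper}}

Put $\rho=h\sqrt d/2$, so that $\|x-c\|\le\rho$ on $Q_c$. Two centers lie in the same \emph{column} if their first $d-1$ coordinates agree.

\begin{lemma}\label{lem:build}
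Let $d\ge3$, let $\cC$ be a set of $N$ centers, and let $\bar y_c\in\RR^d$ for $c\in\cC$. There is $F\in\cF_K$ such that
\[
F(c)=\bar y_c\quad\text{and}\quad\|F(x)-\bar y_c\|\le\rho\qquad(c\in\cC,\ x\in Q_c)
\]
in each of the following cases:
\begin{itemize}
\item[(i)] $h=0$ and $K=d+2$;
\item[(ii)] $h>0$ and $K=2d+1$;
\item[(iii)] $h>0$ and $K=2d$, provided that in each column the last coordinate of $\bar y_c$ is nondecreasing in $c_d$.
\end{itemize}
For $d=2$, the same holds with $K$ increased by one.
\end{lemma}

\begin{proof}
Given finitely many disjoint intervals $I_1<I_2<\cdots$ and values $g_1\le g_2\le\cdots$, there is a nondecreasing table equal to $g_j$ on $I_j$. All our tables are of this kind, and each is constant on the projection of the current image of each $Q_c$. Such a step replaces $F_k(x)-F_k(c)$ by its orthogonal projection on $\theta^\perp$. Therefore
\begin{equation}\label{eq:radius}
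\|F_k(x)-F_k(c)\|\le\rho\qquad(x\in Q_c)
\end{equation}
at every stage, and it is enough to send each $c$ to $\bar y_c$.

\emph{Phase 1: spreading out.} Let $j=1$, $d$ and $d-1$ in cases (i), (ii) and (iii), respectively. We find a unit vector $e$, integers $t_c\in\{1,\dots,N\}$ and vectors $w_c\perp e$ with the following property. For every $G>0$, there are $j$ steps such that
\begin{equation}\label{eq:phase1}
F_j(c)=Gt_ce+w_c,\qquad e\cdot F_j(x)=Gt_c\quad(x\in Q_c).
\end{equation}
In case (i), choose $e$ so that the numbers $e\cdot c$ are distinct, let $t_c$ be their ranks, and take one step along $e$.

In the other cases, choose $R$ so that all the cells lie in $[-R,R)^d$. Let $e_1,\dots,e_d$ be the standard basis, and define the unit vectors $r_1=e_1$ and $r_l=(r_{l-1}+e_l)/\sqrt2$. Let $t_c^{(l)}$ be the lexicographic rank of $(c_1,\dots,c_l)$ among the distinct prefixes of length $l$. Step $l$ has direction $r_l$. It sets $r_l\cdot F_l$ on $Q_c$ equal to $2Rt_c^{(l)}$ if $l<j$, and to $Gt_c^{(j)}$ if $l=j$. This is clearly possible for $l=1$. For $l>1$, the earlier steps have not changed the $l$th coordinate, so on $Q_c$
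\[
\sqrt2\,r_l\cdot F_{l-1}(x)=2Rt_c^{(l-1)}+x_l\ \in\ 2Rt_c^{(l-1)}+c_l+[-h/2,h/2).
\]
These intervals depend only on the prefix of length $l$. For distinct prefixes they are disjoint and in lexicographic order, so the required table exists. Put $e=r_j$ and $t_c=t_c^{(j)}$. The vector $w_c$ is the component of $F_{j-1}(c)$ orthogonal to $e$, and it does not depend on $G$.

In cases (i) and (ii), $t$ is injective. In case (iii), $t_c$ labels the column of $c$, we have $e\perp e_d$, and the last coordinate is still unchanged.

\emph{Phase 2: writing the values and changing the order.} Let $v=e_d$ in case (iii), and let $v$ be any unit vector orthogonal to $e$ otherwise. Let $s_c\in\{1,\dots,N\}$ be the rank of $v\cdot\bar y_c$, with ties broken by the lexicographic order of $c$. In case (iii), $s_c$ increases with $c_d$ in each column.

Complete $e,v$ to an orthonormal basis $e,v,f_3,\dots,f_d$. Put
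\[
L=4N,\qquad\eta=L^{-2},\qquad u=v-e-f_3,\qquad\kappa=\|u\|^2,\qquad m=\max(d,3),
\]
where $f_3=0$ if $d=2$. The next $m$ directions are the normalizations of
\[
\xi_1=e+v,\qquad\xi_2=e+\eta u,\qquad\xi_3=u,\qquad\xi_k=v+f_k\quad(4\le k\le m).
\]
These vectors have norm at most $2$. They span $\RR^d$, because
\begin{equation}\label{eq:basis}
e=\xi_2-\eta\xi_3,\qquad v=\xi_1-e,\qquad f_3=v-e-\xi_3,\qquad f_k=\xi_k-v\quad(k\ge4).
\end{equation}
Use \eqref{eq:basis} to write $\bar y_c-w_c=\sum_{k=1}^m\gamma_{k,c}\xi_k$. For $0\le k\le m$, set $w_c^k=w_c+\sum_{l\le k}\gamma_{l,c}\xi_l$, and put
\[
M=\max_{k,c}\|w_c^k\|,\qquad\Lambda=5(1+\rho+M)/\eta,\qquad G=\Lambda L .
\]
There is no circularity here, since $M$ does not depend on $G$. Define
\begin{align*}
a_0&=Le, & a_1&=Le, & a_2&=-u/L, & a_k&=0\quad(k\ge3),\\
b_0&=0, & b_1&=e+v, & b_2&=v-\eta u, & b_k&=v\quad(k\ge3),
\end{align*}
and
\[
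z_c^k=\Lambda(t_ca_k+s_cb_k)+w_c^k .
\]
Then $z_c^0=F_j(c)$ and $z_c^m=\Lambda s_cv+\bar y_c$. Each difference $z_c^k-z_c^{k-1}$ is parallel to $\xi_k$. For $k=2$ this follows from $a_2-a_1=-L\xi_2$ and $b_2-b_1=-\xi_2$, and the other cases are immediate.

We now check that a nondecreasing table carries $z_c^{k-1}$ to $z_c^k$. The leading part of the projection on $\xi_k$ has the form $\Lambda(\alpha t_c+\beta s_c)$, with the following coefficients.
\begin{center}
\begin{tabular}{ccc}
\toprule
$k$ & $(\alpha,\beta)$ before the step & $(\alpha,\beta)$ after the step\\
\midrule
$1$ & $(L,\ 0)$ & $(L,\ 2)$\\
$2$ & $(L(1-\eta),\ 1)$ & $((1-\kappa\eta)/L,\ \eta(2-\kappa\eta))$\\
$3$ & $(-\kappa/L,\ 1-\kappa\eta)$ & $(0,\ 1)$\\
$\ge4$ & $(0,\ 1)$ & $(0,\ 1)$\\
\bottomrule
\end{tabular}
\end{center}
We have $\kappa\le3$ and $\kappa\eta\le3/16$. Every pair in the first two rows, except $(L,0)$, satisfies $\alpha\ge N\beta$ and $\beta\ge\eta$. For these pairs, $\alpha t_c+\beta s_c$ increases in the lexicographic order of $(t_c,s_c)$, with gaps at least $\eta$. Every pair in the last two rows satisfies $\beta\ge N|\alpha|$ and $\beta/N\ge\eta$. For these pairs, $\alpha t_c+\beta s_c$ increases with $s_c$, with gaps at least $\beta-(N-1)|\alpha|\ge\eta$.

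By \eqref{eq:radius}, the remaining part of each projection has absolute value at most $2(M+\rho)<\Lambda\eta/2$. For $k\ge2$, the images of the cells therefore project into disjoint intervals, in the same order as the values $\xi_k\cdot z_c^k$. So the table exists. This also holds for $k=1$ in cases (i) and (ii), where $t$ is injective.

For $k=1$ in case (iii), \eqref{eq:phase1} gives the exact identity
\[
\xi_1\cdot F_j(x)=\Lambda Lt_c+x_d\qquad(x\in Q_c).
\]
Since $|c_d|=|v\cdot w_c|\le M$, the cells project onto disjoint half-open intervals, ordered lexicographically by $(t_c,c_d)$. This is the order of $(t_c,s_c)$, so the table exists here too.

\emph{Phase 3: removing the spacing.} Along $v$, the image of $Q_c$ now projects within $M+\rho$ of $\Lambda s_c$. The numbers $v\cdot\bar y_c$ are nondecreasing in $s_c$. One step along $v$ therefore sends every $z_c^m$ to $\bar y_c$. The total number of steps is $j+m+1$, as claimed.
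\end{proof}

Suppose that the cells and the values $\bar y_c$ lie in $[-R,R]^d$, with $R\ge1$. Each of the first $j-1$ steps increases a squared norm by at most $(2RN)^2$, so $\|w_c\|=O(\sqrt dRN)$. Then \eqref{eq:basis} gives $M=O(dRN)$. All positions thus have norm $O(\Lambda LN)=O(dRN^5)$, as stated in Section 2.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $p=2$, averaging the inequality in (F1) gives $(c-c')\cdot(\bar y_c-\bar y_{c'})\ge0$. For centers in one column, this is the condition in Lemma~\ref{lem:build}(iii). The lemma now gives all the stated numbers of steps.

Rounding moves each observation by at most $\rho\to0$. By (F3), $\mu_n\to p_X$ and $\nu_n\to p_Y$ in $W_p$ almost surely. Take a countable family of bounded Lipschitz maps that is dense in $L^p(p_X;\RR^d)$. For $\psi$ in this family, put $\delta=\|\psi-\phi^*\|_{L^p(p_X)}$. Jensen's inequality and (F2) give
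\begin{equation}\label{eq:jensen}
\sum_{c\in\cC}\mu_n(\{c\})\|\bar y_c-\psi(c)\|^p\le\int\|y-\psi(x)\|^p\,d\pi_n\longrightarrow\delta^p .
\end{equation}
For $c\in\cC$ and $x\in Q_c$, Lemma~\ref{lem:build} gives
\begin{equation}\label{eq:point}
\|\hphi(x)-\phi^*(x)\|\le(1+\mathrm{Lip}\,\psi)\rho+\|\bar y_c-\psi(c)\|+\|\psi(x)-\phi^*(x)\| .
\end{equation}
By the strong law of large numbers, $\limsup\|\hphi-\phi^*\|_n\le2\delta$. As $\delta$ can be arbitrarily small, the first limit in \eqref{eq:in} follows. The second follows from the triangle inequality and $\|\phi^*-\id\|_n\to W_p(p_X,p_Y)$. This argument covers both (a) and (b).

In (b), (F4) gives $\sum_c|\mu_n(\{c\})-p_X(Q_c)|\to0$, where the sum is over all cells. Consider the union of the unoccupied cells and the occupied cells with $\|\bar y_c-\psi(c)\|>\varepsilon$. By \eqref{eq:jensen}, its $p_X$-measure is at most $(\delta/\varepsilon)^p+o(1)$. Then \eqref{eq:point} yields
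\[
\limsup_{n\to\infty}p_X\{\|\hphi-\phi^*\|>3\varepsilon\}\le2(\delta/\varepsilon)^p ,
\]
which proves \eqref{eq:out}.

For (c), we use the stability argument for plug-in estimators; see \cite{manole,deb}. Let $\Psi^*$ be the convex conjugate of $\Psi$, and put $\Gamma(x,y)=\Psi(x)+\Psi^*(y)-x\cdot y$. The Hessian bounds imply
\[
\frac\lambda2\|y-\phi^*(x)\|^2\le\Gamma(x,y)\le\frac1{2\lambda}\|y-\phi^*(x)\|^2 .
\]
The coupling $\pi_n$ minimizes the integral of $\Gamma$ among all couplings of $\mu_n$ and $\nu_n$. Hence
\[
\int\|y-\phi^*(x)\|^2\,d\pi_n\le\lambda^{-2}W_2^2(\phi^*_\#\mu_n,\nu_n)=O_P(h_n^2+n^{-2/d}).
\]
The last bound follows from (F3), since $\phi^*$ is Lipschitz and both $(\phi^*(x_i))$ and $(y_i)$ are samples from $p_Y$. Every cell in the unit cube has $np_X(Q_c)\ge c_0\log^2n$ for some $c_0>0$. By the Chernoff bound and a union bound, with probability tending to one, all these cells satisfy $p_X(Q_c)\le2\mu_n(\{c\})$. On this event, square and integrate \eqref{eq:point} with $\psi=\phi^*$, and apply the inequality in \eqref{eq:jensen}. This gives $\|\hphi-\phi^*\|^2_{L^2(p_X)}=O_P(h_n^2)$.
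\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The lower bounds in Theorems~\ref{thm:lower} and \ref{thm:general} rest on one inequality.

\begin{lemma}\label{lem:order}
Let $S$ be a step with direction $\theta$. Let $w$ be a unit vector with $w\cdot\theta\ge0$, and put $u=w-(w\cdot\theta)\theta$. If $\theta\cdot S(z)<\theta\cdot S(z')$, then
\[
w\cdot(z'-z)\ge u\cdot(S(z')-S(z)),
\]
with strict inequality if $u=0$.
\end{lemma}

\begin{proof}
The table is nondecreasing, so $\theta\cdot(z'-z)>0$. The step preserves inner products with $u$. The difference of the two sides is therefore $(w\cdot\theta)\,\theta\cdot(z'-z)\ge0$. If $u=0$, then $w\cdot\theta=1$.
\end{proof}

The next proof uses an alternating sum over four points, in the spirit of the closed path arguments for sums of ridge functions \cite{pinkus}. Put $T_0(x)=(1+\|x\|^2)x$.

\begin{lemma}\label{lem:cubic}
Let $d\ge2$, $b\in\RR^d$ and $\sigma>0$. There is no open ball on which $b+\sigma T_0$ is a limit in measure of maps in $\cF_{2d-1}$.
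\end{lemma}

\begin{proof}
\emph{A constraint on $\cF_{2d-1}$.} Let $F$ have directions $\theta_1,\dots,\theta_{2d-1}$, and put $\theta=\theta_{2d-1}$. Choose unit vectors
\[
v\perp\theta_1,\dots,\theta_{d-1},\qquad w\perp\theta_d,\dots,\theta_{2d-2},\qquad w\cdot\theta\ge0 .
\]
Put $\alpha=w\cdot v$ and $u=w-(w\cdot\theta)\theta$. The first $d-1$ steps commute with translations along $v$. Thus $H=w\cdot F_{2d-2}=w\cdot F_{d-1}$ satisfies $H(x+\tau v)=H(x)+\alpha\tau$. Define
\[
f(x)=\theta\cdot F(x),\qquad\ell(x)=\alpha\,v\cdot x-u\cdot F(x).
\]
Whenever $x'-x$ and $z'-z$ are parallel to $v$, we have
\begin{equation}\label{eq:four}
f(x)<f(z)\ \text{ and }\ f(z')<f(x')\quad\Longrightarrow\quad\ell(x')-\ell(x)\ge\ell(z')-\ell(z).
\end{equation}
Indeed, Lemma~\ref{lem:order} applied to the last step gives
\[
H(z)-H(x)\ge u\cdot(F(z)-F(x)),\qquad H(x')-H(z')\ge u\cdot(F(x')-F(z')),
\]
and we add these inequalities. If $\alpha=0$ and $u=0$, their sum reads $0>0$. In that case the hypothesis of \eqref{eq:four} is never met, and \eqref{eq:four} holds for every choice of $\alpha$ and $u$. So in all cases we may assume that $\alpha^2+\|u\|^2=1$ and $u\perp\theta$.

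\emph{Passing to the limit.} Suppose that maps $F^{(n)}\in\cF_{2d-1}$ converge in measure to $T=b+\sigma T_0$ on a ball $B$. Along a subsequence, their parameters $(v_n,\theta_n,\alpha_n,u_n)$ converge to some $(v,\theta,\alpha,u)$. We claim that $T$ satisfies \eqref{eq:four} in $B$ with these parameters.

Suppose that the points $x$, $x+\tau v$, $z$, $z+\tau'v$ violate it, and fix a small $\varepsilon>0$. The subset of $B$ where $\|F^{(n)}-T\|>\varepsilon$ has measure tending to zero. For large $n$, some common translation of length less than $\varepsilon$ therefore moves all of $x$, $x+\tau v_n$, $z$, $z+\tau'v_n$ outside this subset. A violation consists of three strict inequalities, and $T$ is continuous. So $F^{(n)}$ also violates \eqref{eq:four}, a contradiction.

Constants cancel in \eqref{eq:four}, and $\sigma$ can be absorbed into $u$. We may thus assume that $T=T_0$, with $(\alpha,u)\ne0$ and $u\perp\theta$.

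\emph{The constraint fails for $T_0$.} For $a\in\RR^d$, put
\[
D_a(x)=\partial_v(a\cdot T_0)(x)=(1+\|x\|^2)\,a\cdot v+2(v\cdot x)(a\cdot x).
\]
This polynomial is constant only if $a=0$. To see this, restrict to $x\perp v$ to get $a\cdot v=0$; then $(v\cdot x)(a\cdot x)$ must vanish identically.

In particular, $D_\theta\ne0$ at some point of $B$. Near that point, use as coordinates the projection $\omega$ of $x$ on $v^\perp$ and the value $t=f(x)$, on a product neighborhood. For $t_1<t_2$ and $t_2'<t_1'$, \eqref{eq:four} says that
\[
\ell(\omega_1,t_1')-\ell(\omega_1,t_1)\ge\ell(\omega_2,t_2')-\ell(\omega_2,t_2).
\]
Let $t_2\downarrow t_1$ and $t_2'\uparrow t_1'$, and then exchange $\omega_1$ and $\omega_2$. It follows that the increments of $\ell$ in $t$ do not depend on $\omega$. Hence neither does $\partial_t\ell=(\alpha-D_u)/D_\theta$.

Fix a value $t\ne0$ in the neighborhood, and let $c$ be the corresponding value of $\partial_t\ell$. The polynomial $P=\alpha-D_{u+c\theta}$ has degree at most two and vanishes on a relatively open part of
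\[
\Sigma=\{x\in\RR^d:(1+\|x\|^2)\,\theta\cdot x=t\}.
\]
The function $(1+\|x\|^2)\,\theta\cdot x$ has derivative at least $1$ along $\theta$. So $\Sigma$ is the graph of a real analytic function on $\theta^\perp$, and $P$ vanishes on all of $\Sigma$.

Take any unit vector $\theta'\perp\theta$, and write $P(r\theta+s\theta')=P_0(r)+sP_1(r)+\gamma s^2$. In this plane, $\Sigma$ is the curve $s^2=t/r-1-r^2$, whose right side is positive on an interval of values of $r$. Using both signs of $s$ gives $P_1=0$ and
\[
P_0(r)+\gamma(t/r-1-r^2)=0 .
\]
Since $t\ne0$ and $P_0$ is a polynomial, $\gamma=0$ and $P_0=0$. Thus $P$ vanishes identically, and $D_{u+c\theta}$ is constant. This forces $u+c\theta=0$ and $\alpha=0$. As $u\perp\theta$, we also get $u=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The maps in (a) and (b) preserve rays and are increasing in the radius. Their transport cost equals the optimal cost between the laws of $\|X\|$ and $\|Y\|$. This is a lower bound for the cost of every coupling, so both maps are OTMs.

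(a) Let $F\in\cF_{d+1}$ have directions $\theta_1,\dots,\theta_{d+1}$, and put $\theta=\theta_{d+1}$. Choose a unit vector $w\perp\theta_2,\dots,\theta_d$ with $w\cdot\theta\ge0$. Replacing $\theta_1$ by $-\theta_1$ and its table $g(t)$ by $-g(-t)$ leaves the first step unchanged, so we may assume that $w\cdot\theta_1\ge0$. Put
\[
a=w-(w\cdot\theta_1)\theta_1,\qquad u=w-(w\cdot\theta)\theta .
\]
Let $\Delta$ denote the increment from a point $x$ to a point $x'$. If $\theta_1\cdot\Delta x<0$, then $w\cdot\Delta F_d=w\cdot\Delta F_1\le a\cdot\Delta x$. Lemma~\ref{lem:order} gives
\begin{equation}\label{eq:two}
\theta_1\cdot\Delta x<0\ \text{ and }\ \theta\cdot\Delta F>0\quad\Longrightarrow\quad a\cdot\Delta x\ge u\cdot\Delta F .
\end{equation}
If $a=u=0$, the strict form of the lemma shows that the hypothesis is never met. As before, we may therefore assume that $\|a\|^2+\|u\|^2=1$, with $a\perp\theta_1$ and $u\perp\theta$.

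We show that $\phi^*(x)=x+x/\|x\|$ violates \eqref{eq:two} for all such parameters. Since $d\ge3$, there is a unit vector $z\perp\theta_1,a$. Choose $\zeta$ close to $\theta+u$ such that $z\cdot\zeta\ne0$, $\theta\cdot\zeta>0$, and $u\cdot\zeta>0$ if $u\ne0$. Choose $\tau\in\RR$ so that $\xi=-\theta_1-a+\tau z$ satisfies $\xi\cdot\zeta>0$. We have $\theta_1\cdot\xi=-1$ and $a\cdot\xi=-\|a\|^2$. So \eqref{eq:two} fails whenever $\Delta x$ is a positive multiple of $\xi$ and $\Delta\phi^*$ is a positive multiple of $\zeta$.

Such points $x,x'$ exist in the punctured open unit ball. The angle between $\Delta x$ and $\Delta\phi^*$ is continuous on the connected set of distinct pairs. It is zero for two points on one ray. For $x=\varepsilon e_1$ and $x'=2\varepsilon(\cos\beta\,e_1+\sin\beta\,e_2)$, it tends to $\pi/2$ as $\varepsilon\to0$ and then $\beta\to0$. Every acute angle therefore occurs. Since $\phi^*$ commutes with orthogonal maps, so does every pair of directions with positive inner product.

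Now work on the almost sure event that the empirical measure of the source converges weakly. Suppose that $\|F^{(n)}-\phi^*\|_n\to0$ along a subsequence, with $F^{(n)}\in\cF_{d+1}$. We may assume that the parameters in \eqref{eq:two} converge. Choose $x,x'$ at which $\phi^*$ violates \eqref{eq:two} for the limiting parameters. Every neighborhood of $x$ contains a fraction of the sample that is eventually bounded away from zero. Hence there are sample points $x^{(n)}\to x$ with $F^{(n)}(x^{(n)})\to\phi^*(x)$, and the same holds for $x'$. For large $n$, these points violate \eqref{eq:two} for $F^{(n)}$, a contradiction.

(b) This follows from Lemma~\ref{lem:cubic}.

(c) The closure of $\cF_{2d-1}$ in $p_X$-probability is closed, and $\phi^*$ depends continuously on $p_Y$ by (F2). So the set of targets in question is open.

Finitely supported targets are dense for $W_2$. By (F1), the OTM $T$ to such a target is constant on some ball where the density of $p_X$ is positive. For $\sigma>0$, the map $T+\sigma T_0$ is a square-integrable gradient of a convex function. It is thus the OTM to its image measure, which lies within $\sigma\|T_0\|_{L^2(p_X)}$ of the original target. Convergence in $p_X$-probability implies convergence in Lebesgue measure on the ball. By Lemma~\ref{lem:cubic}, $T+\sigma T_0$ is not a limit of maps in $\cF_{2d-1}$. Letting $\sigma\to0$ proves density.
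\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

(a) Given $T\in L^q(Q;\RR^d)$, let $1/h$ be an integer and let $\bar y_c$ be the average of $T$ on $Q_c$. The resulting piecewise constant maps converge to $T$ in $L^q$ as $h\to0$. Lemma~\ref{lem:build}(ii) approximates them within $\rho$ almost everywhere on $Q$. If $T$ is the gradient of a convex function, then $T_d(x+he_d)\ge T_d(x)$ for almost every $x$ with both points in $Q$. In that case Lemma~\ref{lem:build}(iii) applies.

(b) Let $\cY$ consist of the origin and a finite $1/2$-net of the unit sphere, and put $b=|\cY|$. For any two orthonormal vectors, some point of $\cY$ has positive inner product with both: take a net point within $1/2$ of their normalized sum. Let $y_1,\dots,y_m$, with $m=7db$, consist of $7d$ consecutive \emph{blocks}, each of which lists $\cY$. For small $\delta>0$, define $T_\delta(x)=y_i$ if $i\delta\le\|x\|<(i+1)\delta$ with $1\le i\le m$, and $T_\delta(x)=0$ elsewhere.

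Suppose that every $T_\delta$ is a limit in measure of maps in $\cF_{2d}$. Choose $F\in\cF_{2d}$ such that $\{x\in Q:\|F-T_\delta\|>\delta\}$ has smaller volume than a ball of radius $\delta/4$. Let $v$ be a unit vector orthogonal to the first $d-1$ directions of $F$. The balls of radius $\delta/4$ centered at $(i+1/2)\delta v$ are disjoint, and $T_\delta=y_i$ on the $i$th ball. Hence there is a point $x$ with
\[
\|F(x+i\delta v)-y_i\|\le\delta\qquad(1\le i\le m).
\]
We let $\delta\to0$ along a sequence and omit the dependence on $\delta$ from the notation.

Let $\theta_0$ be the $d$th direction of $F$, and relabel the last $d$ directions as $\theta_1,\dots,\theta_d$. Put $z_i^k=F_{d+k}(x+i\delta v)$ for $0\le k\le d$. The first $d-1$ steps commute with translations along $v$, so
\begin{equation}\label{eq:curve}
z_i^0=z_*+g_i\theta_0+iv_0,
\end{equation}
where $z_*$ does not depend on $i$, the sequence $(g_i)$ is monotone, $v_0\perp\theta_0$, and $\beta:=\|v_0\|\le\delta$.

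By the QR decomposition, there is an orthonormal basis $w_1,\dots,w_d$ with $\theta_k\in V_k:=\mathrm{span}(w_1,\dots,w_k)$ and $w_k\cdot\theta_k\ge0$. Let $P_k$ be the orthogonal projection on $V_k$, with $P_0=0$. Put
\[
u_k=w_k-(w_k\cdot\theta_k)\theta_k\in V_k,\qquad r_i^k=w_k\cdot z_i^0=w_k\cdot z_i^{k-1}.
\]
Pass to a subsequence along which, for each $k$, the vector $\theta_k$ converges, and either $u_k=0$ throughout or $u_k/\|u_k\|$ converges. Choose $a_k\in\cY$ that has positive inner product with the limit of $\theta_k$ and, in the second case, with the limit of $u_k/\|u_k\|$.

Let $I_k$ be the set of indices left after deleting the first $d-k$ and the last $d-k$ blocks. We prove by downward induction on $k$ that
\begin{equation}\label{eq:ind}
P_k\{(z_j^k-z_i^k)-(y_j-y_i)\}\to0\qquad(i,j\in I_k).
\end{equation}
This holds for $k=d$. Assume it for some $k\ge1$, and take $i,j\in I_k$ with $y_i=0$ and $y_j=a_k$. For small $\delta$, we have $\theta_k\cdot(z_j^k-z_i^k)>0$. Lemma~\ref{lem:order} and \eqref{eq:ind} then give
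\begin{equation}\label{eq:cross}
r_j^k-r_i^k>c\|u_k\|,
\end{equation}
with a constant $c>0$ that does not depend on $\delta$. So there is a number $\lambda_k$ such that, in every block of $I_k$, the sequence $r^k$ takes a value strictly below $\lambda_k$ and a value strictly above it.

By \eqref{eq:curve}, $r^k$ is a monotone sequence plus an arithmetic progression whose increment is at most $\beta$ in absolute value. We claim that
\begin{equation}\label{eq:flat}
|r_i^k-\lambda_k|\le2b\beta\qquad(i\in I_{k-1}).
\end{equation}
Suppose that the monotone part is nondecreasing. Comparing $r_i^k$ with a value below $\lambda_k$ in the next block gives the upper bound. Comparing it with a value above $\lambda_k$ in the previous block gives the lower bound. If the monotone part is nonincreasing, exchange the two blocks.

Together, \eqref{eq:cross} and \eqref{eq:flat} give $u_k\to0$, and hence $\theta_k-w_k\to0$. Write $z_i^k-z_i^{k-1}=\tau_i\theta_k$. Then
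\[
(w_k\cdot\theta_k)\tau_i=w_k\cdot z_i^k-r_i^k .
\]
By \eqref{eq:ind} and \eqref{eq:flat}, the differences $\tau_j-\tau_i$ stay bounded for $i,j\in I_{k-1}$. Since $P_{k-1}\theta_k\to0$, we obtain \eqref{eq:ind} for $k-1$.

The induction shows that, for small $\delta$, \eqref{eq:flat} holds on $I_0$ for all $k=1,\dots,d$. If $\beta=0$, this contradicts \eqref{eq:cross}. If $\beta>0$, it shows that the points $z_i^0$, $i\in I_0$, have diameter at most $4\sqrt d\,b\beta$. But $I_0$ consists of $5db$ consecutive indices, so \eqref{eq:curve} shows that this diameter is at least $(5db-1)\beta>4\sqrt d\,b\beta$. This contradiction completes the proof. \qed

\end{document}
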